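\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hP}{\widehat P}
\newcommand{\hS}{\widehat S}
\newcommand{\tW}{\widetilde W}

\begin{document}
\title{Doubly nonnegative relaxations of Gaussian binary quadratic programs: exact collapse and a threshold for local cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubly nonnegative (DNN) relaxation of a binary quadratic program adds $\Omega(n^2)$ inequalities to the Shor relaxation, and these inequalities are a main obstacle to solving it at scale. We determine their effect on unconstrained 0-1 problems whose cost matrix is drawn from the Gaussian orthogonal ensemble. With probability tending to one, all of them are inactive: the two relaxations have exactly the same unique optimal solution. This solution also satisfies every valid inequality on at most $n^{2/5}/(\log n)^C$ variables, and it lifts to the Sherali--Adams hierarchy at that level. The exponent is sharp. The solution has rank $n^{2/5}$ up to logarithmic factors, and it is cut off by a valid inequality on at most $n^{2/5}(\log n)^C$ variables. In particular, the first subproblem of the low-rank augmented Lagrangian method of Hou, Tang and Toh, if solved exactly, already returns the DNN optimum. The main tool is a decoupling estimate, which shows that the costs attached to a small set of variables behave as if they were independent of the solution on the other variables. The results are asymptotic, and they are proved only for Gaussian data without linear constraints.
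\end{abstract}

\bigskip
\noindent{\bf keywords:} semidefinite programming, doubly nonnegative programming, cutting planes, Sherali--Adams hierarchy, random matrices
\\[5pt]
{\bf Mathematics subject classification: 90C20, 90C22, 60B20}

\section{Introduction}

\subsection{Binary integer quadratic program}

We study the problem
\begin{equation}\label{BIQ}
\min\left\{x^\top Qx:\ x\in\{0,1\}^n\right\}.\tag{BIQ}
\end{equation}
Throughout, $Q\in\mathbb S^n$ has independent entries $Q_{ij}\sim N(0,1)$ for $i<j$ and $Q_{ii}\sim N(0,2)$. This is the Gaussian counterpart of Beasley's test instances \cite{Beasley}, which have sparse integer entries and are a common benchmark for semidefinite programming (SDP) solvers.

\subsection{Doubly nonnegative relaxation}

The Shor relaxation of \eqref{BIQ} is
\begin{equation}\label{Shor}
\min\left\{\ip QX:\ Y\in\mathcal F\right\},\qquad
\mathcal F:=\left\{Y=\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0:\ \diag(X)=x\right\}.\tag{SHOR}
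\end{equation}
The doubly nonnegative relaxation \cite{Burer} also requires every entry to be nonnegative:
\begin{equation}\label{DNN}
\min\left\{\ip QX:\ Y\in\mathcal F,\ Y\ge0\right\}.\tag{DNN}
\end{equation}
Hou, Tang and Toh \cite{HTT} solve large DNN problems by RNNAL, an augmented Lagrangian method (ALM) that penalizes $Y\ge0$ and works with a low-rank factor of $Y$. Such methods rest on two expectations:
\begin{enumerate}
\item The inequalities $Y\ge0$ improve the bound enough to justify their cost;
\item The solution has low rank, although the Barvinok--Pataki bound \cite{Barvinok,Pataki} is vacuous for this many constraints. The lack of a rank estimate is pointed out in \cite{HTT2}.
\end{enumerate}
The BIQ experiments in \cite{HTT} suggest a closer look at the first one. For $n=1000$, $2500$, $5000$ and $10000$, RNNAL takes $11$, $9$, $6$ and $5$ outer iterations, so it needs fewer multiplier updates as the number of inequalities grows. We will show that in the Gaussian model the optimal multiplier is exactly zero, with high probability, once $n$ is large.

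\subsection{Relaxations with local constraints}

Each constraint $X_{ij}\ge0$ involves two variables. More generally, a probability distribution on $\{0,1\}^K$, $K\subseteq[n]$, is said to \emph{represent} $Y$ if its matrix of second moments is $X_{KK}$. For $k\le n$, we consider two strengthenings of \eqref{Shor}:
\begin{itemize}
\item[$({\rm ES}_k)$] For every $K$ with $|K|\le k$, some distribution on $\{0,1\}^K$ represents $Y$.
\item[$({\rm SA}_k)$] In addition, these distributions can be chosen so that any two have the same marginal on their common variables.
\end{itemize}
The first is the exact subgraph hierarchy \cite{AARW}, which adds every valid linear inequality in $(x,X)$ that involves at most $k$ variables. The second combines \eqref{Shor} with the Sherali--Adams hierarchy \cite{SA}. Already $({\rm ES}_2)$ contains $Y\ge0$ and the McCormick inequalities, and $({\rm ES}_3)$ contains the triangle inequalities. Our main result locates the first level at which either hierarchy changes the solution.

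\begin{theorem}\label{thm-main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $n$, with $k_n:=\lfloor n^{2/5}/(\log n)^C\rfloor$. With probability at least $1-1/n$ over the Gaussian matrix $Q$, problem \eqref{Shor} has a unique optimal solution $Y^*$, and:
\begin{enumerate}
\item[(i)] $Y^*$ is feasible for $({\rm SA}_{k_n})$, with local distributions of full support. Hence all entries of $Y^*$ are positive, and $Y^*$ is the unique optimal solution of \eqref{DNN}, and of $({\rm ES}_k)$ and $({\rm SA}_k)$ for all $k\le k_n$;
\item[(ii)] The rank $r^*$ of $Y^*$ satisfies $k_n<r^*\le n^{2/5}(\log n)^C$;
\item[(iii)] For every $k\ge r^*$, the bounds $({\rm ES}_k)$ and $({\rm SA}_k)$ are strictly stronger than \eqref{Shor}.
\end{enumerate}
\end{theorem}

\subsection{Random semidefinite programs}

Several works show that a stronger relaxation of a Gaussian problem has the same value \emph{to leading order} as a weaker one. For $\pm1$ variables, the leading value of the basic SDP was found in \cite{MS}, and low-degree sum-of-squares relaxations do not improve it \cite{KB,GJJPR}. Bandeira, Kunisky and Wein \cite{BKW} proved a result of this kind for the DNN relaxation of nonnegative principal component analysis. These proofs construct a feasible point that is nearly optimal. Such a point does not tell whether the added constraints are active at the optimizer, which is the subject of Theorem~\ref{thm-main}. Exact statements are known in other settings. The DNN relaxation of max-cut is equivalent to the usual SDP \cite{GBT}, and the DNN relaxation of certain random quadratic programs over the simplex has a rank-one solution \cite{Chen}.

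The exponent $2/5$ for the rank of the Gaussian max-cut SDP was predicted in \cite{Hastings,AM}. Bhardwaj and Narayanan \cite{BN} proved a polynomial lower bound for random graphs. Esfandiari and Hajiaghayi \cite{EH} proved the prediction, with its constant, within a theory for orthogonally invariant costs. The exponent in part (ii) is therefore the expected one. It does not follow from \cite{EH}: in $\pm1$ variables, \eqref{BIQ} has a linear term that contributes at leading order and depends on the quadratic term. Moreover, a rank bound for \eqref{Shor} applies to \eqref{DNN} only through part (i).

\subsection{Decoupling by elimination}

To prove part (i), we must control every small principal submatrix of $Y^*$. Estimates of the objective value cannot do this, because a few rows have little effect on the value. We use exact optimality instead.

If a set $J$ of variables is eliminated from the dual slack by a Schur complement, then the rest of the solution is optimal for a smaller problem. The cost of that problem contains the columns of $Q$ indexed by $J$ as a low-rank perturbation, weighted by the reciprocals of their multipliers. When the normalized multipliers exceed one, this perturbation lies below the threshold at which it would create an outlying eigenvalue \cite{FP}. For rank one, it is known that such a perturbation cannot be reliably detected \cite{MRZ}. We prove a version for growing rank, with exponentially small failure probability: no function of the perturbed matrix is aligned with the eliminated columns. To reach this regime, we impose the lower bound on the multipliers in an auxiliary problem and then show that it is never attained.

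\subsection{Summary of our contributions}

For the Gaussian model above, we prove the following with high probability.
\begin{enumerate}
\item The DNN and Shor relaxations have the same solution. We determine its rank up to logarithmic factors and its value to leading order.
\item The exact subgraph and Sherali--Adams hierarchies first improve on \eqref{Shor} at level $n^{2/5}$, up to logarithmic factors.
\item Up to logarithmic factors, all diagonal entries of $X^*-x^*x^{*\top}$ are of order one and all other entries are $O(n^{-1/5})$ (Theorem~\ref{thm-local}).
\item With exact subproblem solves, RNNAL terminates after one outer iteration for every penalty parameter (Corollary~\ref{cor-alm}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec-pre} fixes notation and recalls Gaussian estimates. Section~\ref{sec-global} constructs an approximate primal-dual solution. Section~\ref{sec-dec} proves the decoupling estimate. Section~\ref{sec-geo} derives the properties of $Y^*$ and proves Theorem~\ref{thm-main}. Section~\ref{sec-con} concludes, and the appendix solves a scalar fixed point problem.

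\section{Notations and preliminaries}\label{sec-pre}

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The all-ones vector is $e$ and the unit vectors are $e_i$. For a matrix $V$, $V_i$ is its $i$-th row and $V_J$ consists of the rows in $J$. We put $J^c:=[n]\setminus J$, and $\off(M)$ is $M$ with its diagonal set to zero.

The letters $c,C$ denote positive constants, and $L$ denotes a factor $(\log n)^C$. They may change from line to line, and $n$ is always large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

We pass to $\pm1$ variables. Let $W:=-Q/\sqrt n$, $h:=We$ and
\[
y:=2x-e,\qquad \Sigma:=4(X-xx^\top),\qquad P:=yy^\top+\Sigma,\qquad
\hP:=\begin{pmatrix}1&y^\top\\y&P\end{pmatrix},
\]
where $\hP$ is indexed by $\{0,1,\dots,n\}$. Then $\rank Y=\rank\hP=1+\rank\Sigma$, and \eqref{Shor} is equivalent to
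\begin{equation}\label{P}
f^*:=\max\left\{f(\hP):=\ip WP+2h^\top y:\ \hP\succeq0,\ \diag(\hP)=e\right\},\tag{P}
\end{equation}
because $4\ip WX=f(\hP)+e^\top We$. Slater's condition holds, so $f^*$ is also the attained minimum of $\lambda_0+\sum_{i\ge1}\lambda_i$ subject to
\begin{equation}\label{slack}
\hS:=\begin{pmatrix}\lambda_0&-h^\top\\-h&\Lambda-W\end{pmatrix}\succeq0,\qquad\Lambda:=\Diag(\lambda_1,\dots,\lambda_n).
\end{equation}

\subsection{Preliminaries on Gaussian matrices}

A GOE matrix of order $N\le n$ always has density proportional to $\exp(-\frac n4\|\cdot\|_F^2)$. Thus $W$ is a GOE matrix. We use the following standard facts \cite{AT,AGZ,Vershynin}.
\begin{itemize}
\item[(G1)] A $\kappa$-Lipschitz function of a standard Gaussian vector is within $\kappa\sqrt{2t}$ of its mean with probability at least $1-2\exp(-t)$.
\item[(G2)] (Sudakov--Fernique) If two continuous Gaussian processes on a compact set have the same means, and the increments of the first have no larger variances than those of the second, then the first has no larger expected supremum.
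\item[(G3)] A GOE matrix $W_0$ of order $N$ satisfies $\|W_0\|\le2\sqrt{N/n}+u$ with probability at least $1-2\exp(-nu^2/4)$. If $N/n\to1$, then for fixed Lipschitz $\psi$ and fixed $\epsilon>0$, $\frac1n\Tr\psi(W_0)$ is within $\epsilon$ of the semicircle integral of $\psi$ with probability at least $1-\exp(-cn)$.
\item[(G4)] Let $\xi\in\R^{N\times j}$ have independent $N(0,1/n)$ entries, let $A$ be fixed, and let $t\ge j$. With probability at least $1-C\exp(-t)$, all singular values of $\xi$ are $\sqrt{N/n}+O(\sqrt{t/n})$, and $\|A\xi\|\le(\|A\|_F+C\sqrt t\|A\|)/\sqrt n$. If $j=1$, then also $|n\xi^\top A\xi-\Tr A|\le Ct\|A\|_F$.
\end{itemize}
Since $h\sim N(0,I+ee^\top/n)$, these facts and a union bound give w.o.p.
\begin{equation}\label{basic}
\|W\|\le3,\quad\|h\|_\infty\le L,\quad\|h\|_1\ge n/2,\quad|e^\top We|\le L\sqrt n,\quad\max_{|J|\le n^{2/5}}\|W_{JJ}\|=o(1).
\end{equation}

Let $p:=\lceil\log^2n\rceil$, and let $\Phi\in\R^{n\times p}$ and $\Xi\in\R^{n\times(n+1)}$ have independent $N(0,1)$ entries. W.o.p.\ all these entries are at most $\log n$ in absolute value.

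\begin{lemma}\label{lem-lln}
Let $\psi:\R\to\R$ be a fixed finite product of Lipschitz functions. W.o.p., simultaneously for all unit vectors $\theta\in\R^p$ and all polynomials $\mathfrak p$ of degree at most four whose coefficients have $\ell_1$-norm at most $L$,
\[
\sum_{i=1}^n\psi(\Phi_i\theta)\,\mathfrak p(\Phi_i,\Xi_i)=n\,\E\big[\psi(\Phi_1\theta)\,\mathfrak p(\Phi_1,\Xi_1)\big]+O(L\sqrt n),
\]
where the expectation is taken with $\theta$ and $\mathfrak p$ fixed.
\end{lemma}
\begin{proof}
By linearity it suffices to treat the $O(n^4)$ monomials. Truncate the entries at $\log n$, so that each summand is bounded by $L$ and is $L$-Lipschitz in $\theta$. Then apply Hoeffding's inequality on an $n^{-1}$-net of the sphere, which has at most $\exp(L)$ points.
\end{proof}

\section{An approximate primal-dual solution}\label{sec-global}

In this section, we solve \eqref{P} up to an error $Ln^{3/5}$ and deduce that the spectrum of $\Sigma$ is spread out for every nearly optimal point. The construction is based on the following scalar lemma, which is proved in Appendix~\ref{app}.

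\begin{lemma}\label{lem-scalar}
There are constants $a\ge1$, $q\in(0,1]$ and $0\le\ell<\chi\le1$, and a smooth function $\phi:\R\to(-1,1)$, with the following properties. Put $\gamma:=\sqrt{(1-\phi^2)/q}$ and $\mu:=1/\gamma\ge\sqrt q$. Then $\phi,\gamma,\mu$ are Lipschitz, and
\begin{equation}\label{scalar1}
(\chi+\mu(t))\phi(t)=\sqrt a\,t+\ell(1+\phi(t))\qquad\forall t\in\R.
\end{equation}
With all functions evaluated at $g\sim N(0,1)$,
\begin{gather}
\E(1+\phi)^2=a,\qquad\E[g\phi]=\sqrt a\,\ell,\qquad\E\gamma^2=1,\qquad\E\gamma=\chi,\label{scalar2}\\
\E(\phi')^2<a,\qquad\E[g^2\gamma]<\chi,\qquad2(1-\chi)<q.\label{scalar3}
\end{gather}
\end{lemma}

\subsection{Constructing the dual variable}

We use Bolthausen's conditioning method \cite{Bolthausen}, in a Gram--Schmidt form similar to that of \cite{LW}.

\begin{lemma}\label{lem-amp}
The matrix $W$ can be realized as a function of $\Phi$ and an independent GOE matrix $W_1$ so that the following holds. There are a unit vector $\theta\in\R^p$ and a matrix $Z\in\R^{n\times p}$ with orthonormal columns, both determined by $\Phi$, such that $\Pi W\Pi=\Pi W_1\Pi$ for $\Pi:=I-ZZ^\top$. Moreover, w.o.p.
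\begin{gather}
\big\|W-\Pi W_1\Pi-(Z\Phi^\top+\Phi Z^\top)/\sqrt n\big\|\le L/\sqrt n,\label{amp1}\\
\big\|W(e+\bar y)-\sqrt a\,\Phi\theta-\ell(e+\bar y)\big\|\le L,\label{amp2}
\end{gather}
where $\bar y:=\phi(\Phi\theta)$ is defined entrywise.
\end{lemma}
\begin{proof}
Let $\varphi_1,\dots,\varphi_p$ be the columns of $\Phi$, and start from $z_1:=e_1$ and $\theta^1:=e_1$. For $1\le t<p$, put $x^{t+1}:=e+\phi(\Phi\theta^t)$. Choose a unit vector $z_{t+1}$ orthogonal to $z_1,\dots,z_t$ with $x^{t+1}\in\operatorname{span}(z_1,\dots,z_{t+1})$. Let $\theta^{t+1}$ be the coordinate vector of $x^{t+1}/\|x^{t+1}\|$ in this basis, padded with zeros. Then $z_{t+1}$ depends only on $\varphi_1,\dots,\varphi_t$.

Let $Z:=(z_1,\dots,z_p)$, let $\Pi_t$ project onto $\{z_1,\dots,z_t\}^\perp$, and define
\[
\tilde\varphi_t:=\Pi_t\varphi_t+2^{-1/2}z_tz_t^\top\varphi_t,\qquad
W:=\frac1{\sqrt n}\sum_{t=1}^p(z_t\tilde\varphi_t^\top+\tilde\varphi_tz_t^\top)+\Pi W_1\Pi.
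\]
Given $\varphi_1,\dots,\varphi_{t-1}$, the $t$-th summand plus an independent GOE matrix on the range of $\Pi_t$ is a GOE matrix on the range of $\Pi_{t-1}$. By backward induction, $W$ is a GOE matrix. Since $\varphi_t$ is independent of $z_1,\dots,z_t$, we have $\|\tilde\varphi_t-\varphi_t\|\le L$ w.o.p., which gives \eqref{amp1}.

For fixed unit vectors $\theta,\theta'$, the Hermite expansion of $\phi$ and the inequality $1-\rho^j\le j(1-\rho)$ for $|\rho|\le1$ give
$\E\|\phi(\Phi\theta)-\phi(\Phi\theta')\|^2\le n\,\E(\phi')^2\,\|\theta-\theta'\|^2$.
The norm on the left is a $C$-Lipschitz function of $\Phi$. By (G1) and a net, w.o.p.
\[
\|\phi(\Phi\theta)-\phi(\Phi\theta')\|\le\kappa\sqrt{an}\,\|\theta-\theta'\|+L\qquad\text{for all unit }\theta,\theta',
\]
where $\kappa^2:=\E(\phi')^2/a<1$. Lemma~\ref{lem-lln} gives $\|x^t\|=\sqrt{an}+O(L)$. Hence $\|\theta^{t+1}-\theta^t\|\le\kappa\|\theta^t-\theta^{t-1}\|+L/\sqrt n$, and so $\|\theta^p-\theta^{p-1}\|\le L/\sqrt n$.

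Take $\theta:=\theta^{p-1}$. Then $e+\bar y=x^p=\sqrt{an}\,Z\theta+O(L)$ and $\Pi x^p=0$. Lemma~\ref{lem-lln} also gives $\Phi^\top x^p=n\sqrt a\,\ell\,\theta+O(L\sqrt n)$. Applying \eqref{amp1} to $x^p$ proves \eqref{amp2}.
\end{proof}

From now on, write $g_i:=\Phi_i\theta$, $\gamma_i:=\gamma(g_i)$ and $\mu_i:=\mu(g_i)$. W.o.p.\ $\sqrt q\le\mu_i\le L$. Define
\[
\bar\lambda_i:=\chi+\mu_i,\qquad\bar\Lambda:=\Diag(\bar\lambda),\qquad\bar S:=\bar\Lambda-W,\qquad M(\hP):=\Sigma+(y-\bar y)(y-\bar y)^\top.
\]
By \eqref{scalar1} and \eqref{amp2}, $\|\bar S\bar y-h\|\le L$. Consider any $\hP\succeq0$ with $\hP_{00}=1$ and $\diag(P)\le e$. Then $\Tr M(\hP)\le4n$, and expanding $\ip{\bar S}{M(\hP)}$ gives
\begin{equation}\label{gap}
f(\hP)=\bar f-\ip{\bar S}{M(\hP)}-\sum_{i=1}^n\bar\lambda_i(1-P_{ii})+O(L\sqrt n),\qquad\bar f:=\Tr\bar\Lambda+\bar y^\top\bar S\bar y.
\end{equation}

\subsection{Quadratic growth}

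\begin{lemma}\label{lem-growth}
W.o.p.\ the following hold for all $M\succeq0$ with $\Tr M\le4n$:
\begin{enumerate}
\item[(i)] $\ip{\bar S}M\ge-L\sqrt n$. In particular, $\bar S\succeq-(L/\sqrt n)I$;
\item[(ii)] If $M=M(\hP)$ with $\hP$ feasible for \eqref{P}, then $\ip{\bar S}M\ge\|M\|_F^2/(Ln)-L\sqrt n$;
\item[(iii)] If $(r/n)M$ is an orthogonal projector of rank $r\ge n^{2/5}$ and $\epsilon_i:=\sqrt{M_{ii}}-\gamma_i$, then
\[
\ip{\bar S}M\ge\sum_i\mu_i\epsilon_i^2-Ln^{3/10}\|\epsilon\|-L\sqrt n.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $M=VV^\top$ with $V\in\R^{n\times(n+1)}$, rotated so that $\Gamma:=V^\top\Pi V/n$ is diagonal. Put $A:=Z^\top V/\sqrt n$. Then $V^\top V/n=A^\top A+\Gamma$ and $\|A\|_F^2+\Tr\Gamma\le4$.

We first compare with a simpler process, conditionally on $\Phi$. Write the columns of $\Pi V$ as $\sqrt{n\Gamma_{jj}}\,o_j$ with $\|o_j\|=1$. For two such matrices $V,V'$, the inequality $\rho^2\ge2\rho-1$ gives
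\[
\frac{\|\Pi(M-M')\Pi\|_F^2}{n^2}\le\|\Gamma\|_F^2+\|\Gamma'\|_F^2-2\sum_j\Gamma_{jj}\Gamma'_{jj}\ip{o_j}{o_j'}^2\le2\sum_j\|\Gamma_{jj}o_j-\Gamma_{jj}'o_j'\|^2.
\]
Hence the increments of $\ip{W_1}{\Pi M\Pi}$ are dominated by those of $2\ip{\Xi\Gamma^{1/2}}{\Pi V}$. Replacing $\Pi V$ by $V$ changes the latter by $2\sqrt n\ip{Z^\top\Xi}{A\Gamma^{1/2}}$, which is $O(L\sqrt n)$ w.o.p. In view of \eqref{amp1}, the counterpart of $\ip{\bar S}M$ is therefore
\[
\mathcal H(V):=\sum_i\bar\lambda_i\|V_i\|^2-2\ip FV,\qquad F:=\Phi A+\Xi\Gamma^{1/2}.
\]

Each claim has the form $\inf_V[\ip{\bar S}M-\Psi(M)]\ge-L\sqrt n$, where the compact index set and the function $\Psi$ are determined by $\Phi$. It suffices to prove it w.o.p.\ with $\mathcal H(V)$ in place of $\ip{\bar S}M$. Indeed, the infimum for the comparison process has polynomially bounded second moment, so w.o.p.\ its conditional expectation given $\Phi$ is then at least $-L\sqrt n$. By (G2), the same holds for the process in $W_1$. Its infimum is $C\sqrt n$-Lipschitz in the standard Gaussian coordinates of $W_1$, so (G1) gives the claim.

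Put $\alpha:=A^\top\theta$ and $F_i^0:=F_i-g_i\alpha^\top$. For a unit row vector $u$, the quantities $\|F_i\|^2$, $\|F_i^0\|^2$ and $\ip u{F_i^0}$ are polynomials in $(\Phi_i,\Xi_i)$. Their coefficients have $\ell_1$-norm at most $L$, because $A$ has $p$ rows and $\Gamma$ is diagonal. So they are bounded by $L$, and Lemma~\ref{lem-lln} applies to them and to their pairwise products. For fixed $(\theta,A,\Gamma)$, the vector $F_i^0$ is centered Gaussian, is independent of $g_i$, and has covariance $\Omega:=V^\top V/n-\alpha\alpha^\top$. Thus
\[
\sum_i\gamma_i\|F_i\|^2=\chi\Tr M-c_0n\|\alpha\|^2+O(L\sqrt n),\qquad c_0:=\chi-\E[g^2\gamma]>0.
\]
Completing the square gives
\begin{equation}\label{square}
\mathcal H(V)=\sum_i\mu_i\|V_i-\gamma_iF_i\|^2+c_0n\|\alpha\|^2+O(L\sqrt n),
\end{equation}
which proves (i).

For (ii), $V$ is a rotation of $(y-\bar y,\Sigma^{1/2})$. So there is a unit vector $u$ with $\|V_i+\bar y_iu\|=1$ for all $i$. Therefore
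\[
\big|\|F_i^0\|^2-q+2\mu_i\bar y_i\ip u{F_i^0}\big|=\mu_i^2\big|\|\gamma_iF_i^0+\bar y_iu\|^2-1\big|\le L\|V_i-\gamma_iF_i\|+L\|\alpha\|.
\]
For fixed parameters, the left side has second moment at least $\operatorname{Var}\|F_i^0\|^2=2\|\Omega\|_F^2$, since the term that is odd in $F_i^0$ is orthogonal to the others. Square, sum over $i$, and use Lemma~\ref{lem-lln} and \eqref{square}. This gives $n\|\Omega\|_F^2+n\|\alpha\|^2\le L(\mathcal H(V)+L\sqrt n)$. Claim (ii) follows because $\|M\|_F=n\|\Omega+\alpha\alpha^\top\|_F$ and $\|\alpha\|\le2$.

For (iii), the covariance $V^\top V/n$ of $F_i$ has trace one and squared Frobenius norm $1/r$. Hence $\sum_i(\|F_i\|-1)^2\le\sum_i(\|F_i\|^2-1)^2\le Ln^{3/5}$. Also
\[
\mu_i\|V_i-\gamma_iF_i\|^2\ge\mu_i\big(\epsilon_i-\gamma_i(\|F_i\|-1)\big)^2\ge\mu_i\epsilon_i^2-2\epsilon_i(\|F_i\|-1).
\]
Now apply \eqref{square} and the Cauchy--Schwarz inequality.
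\end{proof}

\subsection{Constructing the primal variable}

The next lemma is a local law at the lower spectral edge of $\bar S$. Normalized resolvent powers were used to build feasible points for max-cut in \cite{BN}.

\begin{lemma}\label{lem-edge}
There is $\eta=Ln^{-2/5}$ such that w.o.p.:
\begin{enumerate}
\item[(i)] For every $t\in[\eta,2]$, at most $Cnt^{3/2}$ eigenvalues of $\bar S$ are below $t$;
\item[(ii)] There is $\bar M\succeq0$ with $\bar M_{ii}=1-\bar y_i^2=q\gamma_i^2$ for all $i$ and $\ip{\bar S}{\bar M}\le Ln^{3/5}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\Phi$ and put $H:=\bar\Lambda-W_1$. Then $H-\bar S$ has rank at most $2p$ and bounded norm. By Lemma~\ref{lem-lln}, $\frac1n\sum_i\gamma_i^j=\E\gamma^j+O(L/\sqrt n)$ for $j\le3$. By (G2), with $g'\sim N(0,I_n)$,
\[
\E\lambda_{\max}(-H)\le\E\sup_{\|v\|=1}\Big[\frac{2\ip{g'}v}{\sqrt n}-\sum_i\mu_iv_i^2\Big]-\chi\le\frac1n\sum_i\gamma_i-\chi.
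\]
So $H\succeq-(L/\sqrt n)I$ w.o.p., by (G1).

For $t\in[n^{-2/5},4]$, define $G(t):=(H+tI)^{-1}$ and $\omega(t):=t+\chi-\frac1n\Tr G(t)$. The function $\omega$ is increasing, $\omega(2)>0$ and $\omega\le5$. By interlacing, deleting a row and column of $H$ does not increase $\|G\|_F$, and it changes $\Tr G$ by at most $\|G\|$. The Schur complement formula, (G4) and a net in $t$ thus give, w.o.p.\ for all $i$ and $t$,
\[
1/G_{ii}(t)=\mu_i+\omega(t)+O(\varepsilon(t)),\qquad\varepsilon(t):=L\big(n^{-1/2}+\|G(t)\|_F/n\big)=o(1).
\]
Whenever $\omega=\omega(t)\ge0$, inverting this relation and then averaging over $i$ gives
\begin{equation}\label{selfcons}
G_{ii}=\gamma_i-\omega\gamma_i^2+\frac{\omega^2\gamma_i^3}{1+\omega\gamma_i}+O(\varepsilon),\qquad
t=\frac{\omega^2}n\sum_i\frac{\gamma_i^3}{1+\omega\gamma_i}+O(\varepsilon).
\end{equation}

Let $t_0:=\min\{t\ge\eta:\omega(t)\ge0\}$ and $\kappa:=\max_{t\in[t_0,4]}\omega(t)/\sqrt t$. For $t\in[t_0,2]$, the resolvent identity gives
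\[
\|G(t)\|_F^2\le3\Tr G(t)G(2t)\le3n\,\omega(2t)/t\le5\kappa nt^{-1/2}.
\]
Choose the logarithmic factor in $\eta$ so large that this implies $\varepsilon(t)=o(t)(1+\sqrt\kappa)$. Then \eqref{selfcons} yields $\kappa^2\le C+o(\sqrt\kappa)$, so $\kappa\le C$ and $\varepsilon(t)=o(t)$. Using \eqref{selfcons} again, $\omega(t_0)>0$, and hence $t_0=\eta$. We have shown that $\|G(t)\|_F^2\le Cnt^{-1/2}$ on $[\eta,2]$. At most $4t^2\|G(t)\|_F^2$ eigenvalues of $H$ are below $t$, which proves (i).

For $t\in[\eta,3\eta]$, \eqref{selfcons} gives $\omega(t)=(1+o(1))\sqrt{t/\E\gamma^3}$. Hence $\omega_*:=2\omega(2\eta)-\omega(\eta)-\omega(3\eta)\ge c\sqrt\eta$. Define
\[
M_1:=\frac q{\omega_*}\big(G(\eta)-2G(2\eta)+G(3\eta)\big)=\frac{2q\eta^2}{\omega_*}G(\eta)G(2\eta)G(3\eta)\succeq0.
\]
Then $(M_1)_{ii}=q\gamma_i^2+O(\sqrt\eta)$, $\|M_1\|\le C\eta^{-3/2}$ and $\ip{H+\eta I}{M_1}\le Cn\eta$. There is a diagonal $D$ with $\|D\|\le L\sqrt\eta$ such that $\bar M:=(I+D)M_1(I+D)$ has the required diagonal. Since $0\preceq H+\eta I\preceq LI$ and $\bar M\preceq2M_1+2DM_1D$,
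\[
\ip{\bar S}{\bar M}\le\ip{H+\eta I}{\bar M}+\|H-\bar S\|_*\|\bar M\|\le Ln\eta+L\eta^{-3/2}\le Ln^{3/5}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-global}
W.o.p.\ $f^*=\bar f+O(Ln^{3/5})$, and the optimal value of \eqref{Shor} is $-\frac12(a\ell+\chi q)n^{3/2}+O(Ln^{11/10})$. Moreover, every feasible point of \eqref{P} with $f(\hP)\ge f^*-Ln^{3/5}$ satisfies
\begin{equation}\label{bulk}
\|\Sigma\|_F\le Ln^{4/5},\qquad\Tr\Sigma=(q+o(1))n,\qquad\ip W\Sigma=(2\chi q+o(1))n.
\end{equation}
\end{proposition}
\begin{proof}
The upper bound on $f^*$ follows from \eqref{gap} and Lemma~\ref{lem-growth}(i). The feasible point with $(y,\Sigma)=(\bar y,\bar M)$ gives the lower bound. By Lemma~\ref{lem-lln}, $\sum_i\bar\lambda_iq\gamma_i^2=2\chi qn+O(L\sqrt n)$. Together with $\|\bar S\bar y-h\|\le L$, \eqref{basic} and \eqref{amp2}, this gives
\[
\bar f=\sum_i\bar\lambda_i(1-\bar y_i^2)+(e+\bar y)^\top W(e+\bar y)+O(L\sqrt n)=2(\chi q+a\ell)n+O(L\sqrt n),
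\]
and hence the value of \eqref{Shor}.

For a nearly optimal point, \eqref{gap} gives $\ip{\bar S}{M(\hP)}\le Ln^{3/5}$. By Lemma~\ref{lem-growth}(ii),
\[
\|\Sigma\|_F^2+\|y-\bar y\|^4\le\|M(\hP)\|_F^2\le Ln^{8/5}.
\]
Thus $\sum_i|\Sigma_{ii}-q\gamma_i^2|\le Ln^{9/10}$. Applying Lemma~\ref{lem-growth}(i) to both summands of $M(\hP)$ gives $|\ip{\bar S}\Sigma|\le Ln^{3/5}$. The last two estimates in \eqref{bulk} follow.
\end{proof}

\section{Decoupling analysis}\label{sec-dec}

In this section, we show that the solution outside a small set $J$ is not aligned with the columns of $W$ indexed by $J$. We first prove the underlying random matrix estimate, then introduce the auxiliary problem, and finally carry out the elimination.

\subsection{Hidden low-rank perturbations}

\begin{lemma}\label{lem-hidden}
Fix $b_0\in(0,1)$. Let $j\ge1$, $j\log^2n\le t\le\sqrt n$, $\delta:=\sqrt{t/n}$ and $N:=n-j-1$. Let $W_0$ be a GOE matrix of order $N$, and let $\xi\in\R^{N\times j}$ be independent of $W_0$ with independent $N(0,1/n)$ entries. For deterministic $0\preceq B\preceq b_0I$ and $E\in\R^{N\times j}$ with $\|E\|\le\delta$, put
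\[
T:=W_0+\xi B\xi^\top+\xi E^\top+E\xi^\top.
\]
The following hold with constants depending only on $b_0$:
\begin{enumerate}
\item[(i)] For every measurable $\zeta=\zeta(T)\in\R^N$, $\|\xi^\top\zeta\|\le C\delta\|\zeta\|$ with probability at least $1-\exp(-t/2)$;
\item[(ii)] Let $j=1$, $B=b$ and $\mathcal L:=(1+b^2)I-bT$. For every measurable $M=M(T)\in\mathbb S^N$, with probability at least $1-\exp(-t/3)$, we have $\|T\|\le3$, $\mathcal L\succeq cI$ and
\[
n\,\xi^\top M\xi\ge\Tr(\mathcal L^{-1}M)-Ct\|M\|_F.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\epsilon\in(0,1)$ with $(2+\epsilon)b_0<1+b_0^2$, and put $z:=2+\epsilon/2$. The semicircle integral of $1/(z-x)$ is less than one. By (G3), with probability $1-\exp(-cn)$ we have $\|W_0\|\le2+\epsilon/4$ and $\frac1n\Tr(zI-W_0)^{-1}\le1-c$. Then (G4) gives $\|(zI-W_0)^{-1/2}\xi\|\le1$, that is, $W_0+\xi\xi^\top\preceq zI$. So with probability at least $1-C\exp(-t)$,
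\begin{equation}\label{good}
\|W_0\|\le3,\qquad\|\xi^\top\xi-I\|\le C\delta,\qquad\|T\|\le2+\epsilon.
\end{equation}

The map $(W_0,\xi)\mapsto(T,\xi)$ preserves volume. Given $T$, the density of $\xi$ is therefore proportional to $\exp(-\mathcal E(\xi))$, where
\[
\mathcal E(\xi):=\frac n2\|\xi\|_F^2+\frac n4\|T-\xi B\xi^\top-\xi E^\top-E\xi^\top\|_F^2.
\]
Let $\mathcal A$ be an invertible affine map determined by $T$. A change of variables shows that $|\det\mathcal A|\exp(\mathcal E(\xi)-\mathcal E(\mathcal A\xi))$ has conditional mean one. By Markov's inequality, with probability at least $1-\exp(-t)$,
\begin{equation}\label{markov}
\mathcal E(\mathcal A\xi)-\mathcal E(\xi)\ge\log|\det\mathcal A|-t.
\end{equation}

Define the self-adjoint operator $\mathcal L\xi:=\xi(I+B^2)-T\xi B$. We have $\nabla\mathcal E(\xi)=n(\xi-W_0\xi B-W_0E)$. On the event \eqref{good}, substituting for $W_0$ gives $\|\nabla\mathcal E(\xi)/n-\mathcal L\xi\|\le C\delta$. Expanding the squares then gives, for $\|\Delta\|_F\le1$,
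\begin{equation}\label{taylor}
\mathcal E(\xi+\Delta)-\mathcal E(\xi)\le n\ip\xi{\mathcal L\Delta}+Cn\big(\delta\|\Delta\|_*+\|\Delta\|_F^2\big).
\end{equation}

For (i), assume that $\|\zeta\|=1$ and fix a unit vector $u\in\R^j$. When $\|T\|\le2+\epsilon$, define
\[
\Delta:=\sum_{m\ge0}T^m\zeta u^\top B^m(I+B^2)^{-m-1},
\]
and put $\Delta:=0$ otherwise. The terms have rank at most one and decay geometrically. So on the event \eqref{good}, $\|\Delta\|_*\le C$ and $\mathcal L\Delta=\zeta u^\top$. Apply \eqref{markov} and \eqref{taylor} to $\mathcal A\xi:=\xi-\delta\Delta$. We get $-t\le-n\delta\,\zeta^\top\xi u+Cn\delta^2$, so $\zeta^\top\xi u\le C\delta$. A union bound over a $\frac12$-net of at most $5^j$ vectors $u$ proves (i).

For (ii), assume that $M\ne0$. When $\|T\|\le2+\epsilon$, we have $\mathcal L\succeq cI$ and put $A:=\mathcal L^{-1}M/\|\mathcal L^{-1}M\|_F$. Otherwise put $A:=0$. Part (i), applied to the rows of $A$, gives $\|A\xi\|\le C\delta$. Also $\log\det(I+A/2)\ge\frac12\Tr A-1$, because $|\Tr A^m|\le1$ for $m\ge2$. Applying \eqref{markov} and \eqref{taylor} to $\mathcal A:=I+A/2$ gives $\Tr A\le n\,\xi^\top\mathcal LA\xi+Ct$, which proves (ii).
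\end{proof}

\subsection{An auxiliary problem}

By \eqref{scalar3}, we can fix a constant $\lambda^\circ>1$ with
\begin{equation}\label{floor}
(\lambda^\circ)^2-2\chi\lambda^\circ+1<q.
\end{equation}
Since $\chi\le1$, this implies $\lambda^\circ<\chi+\sqrt q$. Put $\varrho:=n^{-14}$ and consider
\begin{equation}\label{Aux}
\max\left\{f(\hP)+\lambda^\circ(n-\Tr P)+\varrho\log\det\hP:\ \hP\succ0,\ \hP_{00}=1,\ \diag(P)\le e\right\}.\tag{AUX}
\end{equation}
The second term keeps the multipliers above one, and the barrier makes the solution a Lipschitz function of the cost. Until the end of Subsection~\ref{sub-local}, $\hP$ denotes the unique solution of \eqref{Aux}. With $\hS$ as in \eqref{slack}, its KKT conditions are
\begin{equation}\label{KKT}
\hS\hP=\varrho I,\qquad\lambda_i\ge\lambda^\circ,\qquad(\lambda_i-\lambda^\circ)(1-P_{ii})=0\qquad\forall i\in[n].
\end{equation}

\begin{lemma}\label{lem-aux}
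W.o.p.\ the solution of \eqref{Aux} satisfies \eqref{bulk}, $\lambda_0\ge cn$ and $\sum_{i\ge0}\lambda_i\le Cn$.
\end{lemma}
\begin{proof}
Put $s_i:=1-P_{ii}$. By \eqref{KKT} and weak duality for \eqref{P},
\[
f(\hP)+\lambda^\circ\sum_is_i+\varrho(n+1)=\sum_{i\ge0}\lambda_i\ge f^*.
\]
The left side is at most $Cn$. By \eqref{gap}, Lemma~\ref{lem-growth}(i) and Proposition~\ref{prop-global}, we also get $\sum_i(\bar\lambda_i-\lambda^\circ)s_i\le Ln^{3/5}$. Since $\bar\lambda_i\ge\chi+\sqrt q$, this gives $\sum_is_i\le Ln^{3/5}$. Thus Proposition~\ref{prop-global} applies to $\hP+\Diag(0,s)$, and subtracting $\Diag(s)$ does not affect \eqref{bulk}. Finally, for $\sigma:=\sign(h)$, the condition $\hS\succeq0$ gives $\|h\|_1^2\le\lambda_0\,\sigma^\top(\Lambda-W)\sigma\le Cn\lambda_0$.
\end{proof}

\subsection{Eliminating a set of variables}

For $J\subseteq[n]$, let $\mathcal D_J$ be the set of positive semidefinite matrices indexed by $J^c$ whose diagonal entries are at most one. We equip it with the Frobenius norm.

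\begin{proposition}[Decoupling]\label{prop-dec}
The solution of \eqref{Aux} has the following properties.
\begin{enumerate}
\item[(i)] Let $1\le k\le n^{2/5}$. Fix a deterministic family of at most $n^{3k}$ pairs $(J,\zeta)$, where $1\le|J|\le k$ and $\zeta:\mathcal D_J\to\R^{J^c}$ is $n^5$-Lipschitz. W.o.p., for all these pairs,
\[
\|W_{JJ^c}\,\zeta(P_{J^cJ^c})\|\le L\sqrt{k/n}\,\big(\|\zeta(P_{J^cJ^c})\|+1\big).
\]
\item[(ii)] W.o.p.\ the following holds for every $i\in[n]$. Let $w$ be column $i$ of $W$ without its $i$-th entry, let $P'$ and $\Sigma'$ be $P$ and $\Sigma$ without row and column $i$, and let $b:=1/(\lambda_i-W_{ii})$. Then, for all $j\ne i$,
\[
w^\top P'w\le L,\qquad|(\Sigma'w)_j|\le\frac{L(\|\Sigma'e_j\|+1)}{\sqrt n},\qquad w^\top\Sigma'w\ge\frac q{1+b^2-2\chi b}-o(1).
\]
\end{enumerate}
All estimates are uniform in $k$ and $i$.
\end{proposition}
\begin{proof}
Fix $J$. Put $m:=n-|J|$, $W':=W_{J^cJ^c}$, $w:=W_{J^cJ}$ and $u:=e/\sqrt m\in\R^{J^c}$.

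\smallskip\noindent\emph{Step 1: elimination.} Define
\begin{gather*}
B:=(\Lambda_{JJ}-W_{JJ})^{-1},\qquad\alpha:=\frac{e+Bh_J}{\sqrt m},\qquad\vartheta:=\frac m{\lambda_0-h_J^\top Bh_J},\\
z:=W'u+w\alpha,\qquad\tW:=W'+wBw^\top+\vartheta zz^\top.
\end{gather*}
Since $h_{J^c}=W'e+we$, the Schur complement of the block $J$ in $\hS$ is
\[
\begin{pmatrix}m/\vartheta&-\sqrt m\,z^\top\\-\sqrt m\,z&\Lambda_{J^cJ^c}-W'-wBw^\top\end{pmatrix}.
\]
Eliminating the index $0$ as well and using $\hP=\varrho\hS^{-1}$, we obtain
\[
P_{J^cJ^c}=\varrho(\Lambda_{J^cJ^c}-\tW)^{-1},\qquad y_{J^c}=\frac\vartheta{\sqrt m}P_{J^cJ^c}\,z.
\]
With \eqref{KKT}, the first identity gives the KKT conditions for
\[
P_{J^cJ^c}=\mathcal P(\tW):=\arg\max\left\{\ip{\tW-\lambda^\circ I}{P''}+\varrho\log\det P'':\ P''\in\mathcal D_J\right\}.
\]
The function $-\log\det$ is $n^{-2}$-strongly convex on $\mathcal D_J$, so the map $\mathcal P$ is $n^{16}$-Lipschitz.

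\smallskip\noindent\emph{Step 2: fixing the multipliers.} Put $\delta_0:=\sqrt{k/n}\log n$. Outside an event of probability $\exp(-ck\log^2n)$, the three quantities
\begin{equation}\label{cond}
W_{JJ},\qquad u^\top W'u,\qquad\nu:=w^\top u
\end{equation}
have norm at most $\delta_0$. They determine $h_J=W_{JJ}e+\sqrt m\,\nu$.

By Lemma~\ref{lem-aux}, $(\lambda_0,\lambda_J)$ lies in the box $[cn,Cn]\times[\lambda^\circ,Cn]^J$. Throughout this box, $B\succ0$, $\|B\|\le1/\lambda^\circ+o(1)$, $\|\alpha\|\le C\delta_0$ and $0<\vartheta\le C$. Moreover, when $\|W\|\le3$, the quantities $\tW$ and $\vartheta z$ are $n$-Lipschitz functions of $(\lambda_0,\lambda_J)$ in the maximum norm.

Cover the box by a grid of mesh $n^{-50}$, which has at most $n^{Ck}$ points. At each grid point define $P^\sharp:=\mathcal P(\tW)$ and $y^\sharp:=\vartheta P^\sharp z/\sqrt m$. At the grid point nearest to the true multipliers, these are within $n^{-20}$ of $P_{J^cJ^c}$ and $y_{J^c}$. We may therefore work at a deterministic grid point. A failure probability $\exp(-ck\log^2n)$ allows a union bound over all $J$, all $\zeta$ and all grid points.

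\smallskip\noindent\emph{Step 3: reduction to Lemma~\ref{lem-hidden}.} Condition on \eqref{cond}, and use the subscript $\perp$ for components in $u^\perp$. The compression $W_0$ of $W'$ to $u^\perp$ is a GOE matrix. It is independent of $g':=(W'u)_\perp$ and $w_\perp$, which have independent $N(0,1/n)$ coordinates. The numbers $z_u:=u^\top z=O(\delta_0)$ and $u^\top\tW u$ are now fixed, and
\[
(\tW u)_\perp=(1+\vartheta z_u)\,\tilde g,\qquad\tilde g:=g'+w_\perp\beta,\qquad\beta:=\frac{B\nu+\vartheta z_u\alpha}{1+\vartheta z_u}.
\]
Here $\|\beta\|\le C\delta_0$. Condition also on $\tilde g$, which has norm at most $2$ with probability $1-\exp(-cn)$. Gaussian conditioning gives
\[
w_\perp=\frac{\tilde g\beta^\top}{1+\|\beta\|^2}+\xi(I+\beta\beta^\top)^{-1/2},\qquad z_\perp=\tilde g+w_\perp(\alpha-\beta),
\]
where $\xi$ is independent of $(\tilde g,W_0)$ and has independent $N(0,1/n)$ coordinates in $u^\perp$.

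Substitute these formulas into $\tW$. Its compression to $u^\perp$ equals a fixed matrix plus
\[
T=W_0+\xi B'\xi^\top+\xi E^\top+E\xi^\top,
\]
where $B'\succeq0$ and $E$ are fixed, $\|B'-B\|\le C\delta_0^2$ and $\|E\|\le C\delta_0$. Thus Lemma~\ref{lem-hidden} applies with $b_0:=2/(1+\lambda^\circ)$ and $t:=Ck\log^2n$. Under the conditioning, $\tW$ and $P^\sharp$ are functions of $T$. By (G4), $\|w-\xi\|\le C\delta$. Hence every function $\zeta$ of $T$ satisfies
\begin{equation}\label{linear}
\|\xi^\top\zeta\|+\|w_\perp^\top\zeta\|+\|w^\top\zeta\|\le C\delta\|\zeta\|
\end{equation}
with the required probability. This proves (i).

\smallskip\noindent\emph{Step 4: one variable.} Let $k=1$ and $J=\{i\}$, so that $\delta\le L/\sqrt n$. Applying \eqref{linear} to the columns of $(P^\sharp)^{1/2}$ gives $w^\top P^\sharp w\le C\delta^2n\le L$.

The vector $y^\sharp$ need not be a function of $T$, so we replace it by
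\[
y^\circ:=\frac\vartheta{\sqrt m}P^\sharp(z_uu+\tilde g),\qquad\text{which satisfies}\qquad y^\sharp-y^\circ=\frac{\vartheta(\alpha-\beta)}{\sqrt m}P^\sharp w_\perp.
\]
Applying \eqref{linear} to the columns of $P^\sharp$ gives $\|y^\sharp-y^\circ\|_\infty\le L/n$. The matrix $\Sigma^\circ:=P^\sharp-y^\circ y^{\circ\top}$ is a function of $T$. At the nearest grid point, its entries are within $L/n$ of those of $\Sigma'$. Applying \eqref{linear} to its columns proves the second estimate.

For the third estimate, apply Lemma~\ref{lem-hidden}(ii) to the compression of $\Sigma^\circ$ to $u^\perp$, and pass to the nearest grid point. We have $|\xi^\top y^\circ|\le L$ by \eqref{linear}, and $|\xi^\top(y^\sharp-y^\circ)|\le L/\sqrt n$. Hence $\xi^\top\Sigma'\xi=\xi^\top\Sigma^\circ\xi+o(1)$. Also $\|\Sigma^\circ-\Sigma'\|_*\le L\sqrt n$ and $\|\Sigma^\circ\|_F\le Ln^{4/5}$. Let $\Sigma_\perp$ be the compression of $\Sigma'$ to $u^\perp$. The lemma and the Cauchy--Schwarz inequality give
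\[
\xi^\top\Sigma'\xi\ge\frac1n\Tr(\mathcal L^{-1}\Sigma_\perp)-o(1)\ge\frac{(\Tr\Sigma_\perp)^2}{n\ip{\mathcal L}{\Sigma_\perp}}-o(1).
\]
Extended by zero to $\R^n$, the matrix $T$ differs from $W$ by a matrix of bounded rank and norm. Since $\|\Sigma\|\le Ln^{4/5}$ and $B'=b+o(1)$, \eqref{bulk} gives
\[
\Tr\Sigma_\perp=qn+o(n),\qquad\ip{\mathcal L}{\Sigma_\perp}=(1+b^2-2\chi b)qn+o(n).
\]
Here $1+b^2-2\chi b\ge(1-b_0)^2$. Finally, $\|(\Sigma')^{1/2}(w-\xi)\|\le Ln^{-1/10}$, so $\xi$ may be replaced by $w$ in the lower bound.
\end{proof}

\section{Geometric properties of the optimal solution}\label{sec-geo}

In this section, we first estimate the small principal submatrices of the optimal solution and construct the local distributions. We then bound the rank and show that the rank limits the level up to which local distributions can exist.

\subsection{Small principal submatrices}\label{sub-local}

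The following isolation argument, in the spirit of \cite{MVV}, transfers estimates from \eqref{Aux} to \eqref{P}.

\begin{lemma}\label{lem-iso}
Almost surely \eqref{P} has a unique solution $\hP^*$. With probability $1-O(n^{-3/2})$, every feasible point whose value is at least $f^*-2n^{-13}$ is entrywise within $Cn^{-4}$ of $\hP^*$.
\end{lemma}
\begin{proof}
The convex function $v(W):=\max_{Y\in\mathcal F}\ip WX$ is differentiable almost everywhere. Every optimal $X$ is a subgradient, and $X$ determines $Y$. This proves uniqueness.

Let $E_{ij}$ be the symmetric 0-1 matrix supported on $(i,j)$ and $(j,i)$. The function $\psi(s):=v(W+sE_{ij})$ is convex and $2$-Lipschitz. If $X$ is $\epsilon$-optimal and $s>0$, then
\[
\psi'(-s)-\epsilon/s\le\ip{E_{ij}}X\le\psi'(s)+\epsilon/s.
\]
The density of $W_{ij}$ is at most $\sqrt n$, so integrating over this entry gives $\E[\psi'(s)-\psi'(-s)]\le8s\sqrt n$. Take $s:=n^{-8}$. By Markov's inequality and a union bound, all these differences are at most $n^{-4}$ with probability $1-O(n^{-3/2})$.
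\end{proof}

\begin{theorem}\label{thm-local}
With probability $1-O(n^{-3/2})$, the matrix $\Sigma^*=4(X^*-x^*x^{*\top})$ and the optimal multipliers $\lambda^*$ of \eqref{P} satisfy:
\begin{enumerate}
\item[(i)] $1+c\le\lambda_i^*\le L$ and $\Sigma_{ii}^*\ge1/L$ for all $i\in[n]$;
\item[(ii)] $|\Sigma_{ij}^*|\le Ln^{-1/5}$ for all $i\ne j$;
\item[(iii)] $\off(\Sigma_{KK}^*)\succeq-L(|K|/n^{2/5})^{1/3}I$ for all $K\subseteq[n]$ with $1\le|K|\le n^{2/5}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove the three statements w.o.p.\ for the solution of \eqref{Aux}. Let $v_0,\dots,v_n$ be Gram vectors of $\hP$, and put $u_i:=v_i-y_iv_0$. Let $V$ and $U$ have the rows $v_i^\top$ and $u_i^\top$, $i\in[n]$. Then $P=VV^\top$ and $\Sigma=UU^\top=VU^\top$.

(i) We have $\hP=\varrho\hS^{-1}$ and hence $\Sigma=\varrho(\Lambda-W)^{-1}$. In the notation of Proposition~\ref{prop-dec}(ii), block inversion gives
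\begin{equation}\label{row}
\Sigma_{ij}=b(\Sigma'w)_j\ \ (j\ne i),\qquad\Sigma_{ii}=b^2w^\top\Sigma'w+b\varrho,\qquad P_{ii}=b^2\Big\|h_iv_0+\sum_{j\ne i}W_{ij}v_j\Big\|^2+b\varrho.
\end{equation}
If $\lambda_i=\lambda^\circ$, then Proposition~\ref{prop-dec}(ii) and \eqref{floor} give
\[
\Sigma_{ii}\ge\frac q{(\lambda^\circ)^2-2\chi\lambda^\circ+1}-o(1)>1,
\]
which is impossible. Thus $\lambda_i>\lambda^\circ$ and $P_{ii}=1$ for every $i$. The last identity in \eqref{row} now gives $1\le Lb^2+\varrho$, so $\lambda_i\le L$. The second gives $\Sigma_{ii}\ge qb^2/3\ge1/L$.

(ii) By \eqref{row} and Proposition~\ref{prop-dec}(ii), $|\Sigma_{ij}|\le L(\|\Sigma e_j\|+1)/\sqrt n$ for $j\ne i$. Summing the squares over $j$ and using \eqref{bulk}, we get
\begin{equation}\label{column}
\|\Sigma e_i\|^2\le Ln^{3/5}\qquad\forall i\in[n].
\end{equation}
Substituting this back proves (ii).

(iii) Let $|K|=k$, $\kappa:=k/n^{2/5}$ and $\tau:=n^{3/5}\kappa^{-1/3}\ge k$. We damp the large eigenvalues of the solution by setting
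\[
D:=(I+V_{K^c}^\top V_{K^c}/\tau)^{-1},\qquad\Theta:=V_KDV_K^\top.
\]
Then $D\preceq I$ and $\|V_{K^c}D^{1/2}\|\le\sqrt\tau$. Since $\|\hS\hP\hS\|=\varrho\|\hS\|\le n^{-12}$, we have, for every $J\subseteq K$ and with $B=(\Lambda_{JJ}-W_{JJ})^{-1}$,
\[
\lambda_0v_0=V^\top h+O(n^{-6}),\qquad V_J=B(W_{JJ^c}V_{J^c}+h_Jv_0^\top)+O(n^{-6}).
\]
The first relation and Lemma~\ref{lem-aux} give
\[
\|D^{1/2}v_0\|\le(\sqrt\tau\|h\|+Lk)/\lambda_0\le C\sqrt{\tau/n}.
\]

Split $K$ into nonempty sets $J$ and $J'$, and let $o$ range over a $\frac12$-net of the unit sphere in $\R^{J'}$. The vector
\[
\zeta:=V_{J^c}DV_{J'}^\top o=\big(P_{J^cJ'}-P_{J^cK^c}(\tau I+P_{K^cK^c})^{-1}P_{K^cJ'}\big)o
\]
is an $n^5$-Lipschitz function of $P_{J^cJ^c}$, and $\|\zeta\|^2\le(\tau+k)\|\Theta\|$. There are at most $n^{3k}$ triples $(K,J,o)$, so Proposition~\ref{prop-dec}(i) applies. The relation for $V_J$ gives
\[
\Theta_{JJ'}o=B\big(W_{JJ^c}\zeta+h_J\,v_0^\top DV_{J'}^\top o\big)+O(n^{-5}).
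\]
Since $\|B\|\le1$ and $\|h_J\|\le L\sqrt k$, we conclude that
\[
\|\Theta_{JJ'}\|\le\epsilon(\|\Theta\|^{1/2}+1),\qquad\epsilon:=L\sqrt{k\tau/n}=L\kappa^{1/3}.
\]

We may assume $\epsilon\le1$, since $\off(\Sigma_{KK})\succeq-I$ always holds. Averaging over a uniformly random split of $K$ gives $\|\off(\Theta)\|\le2\max_J\|\Theta_{JJ'}\|$. As $\Theta_{ii}\le1$, it follows that $\|\Theta\|\le C$ and $\|\off(\Theta)\|\le C\epsilon$. Moreover, $\|(V_K-U_K)D^{1/2}\|\le\sqrt k\|D^{1/2}v_0\|\le\epsilon$. Hence
\[
\|\off(U_KDU_K^\top)\|\le C\epsilon.
\]
The remaining part $U_K(I-D)U_K^\top$ of $\Sigma_{KK}$ is positive semidefinite. By \eqref{column}, its $i$-th diagonal entry is at most $\|Vu_i\|^2/\tau=\|\Sigma e_i\|^2/\tau\le L\kappa^{1/3}$. So its off-diagonal part is at least $-L\kappa^{1/3}I$. This proves (iii).

Finally, $\hP$ is feasible for \eqref{P} because $P_{ii}=1$, and its duality gap is $\varrho(n+1)$. By Lemma~\ref{lem-iso}, it is entrywise within $Cn^{-4}$ of $\hP^*$. Complementarity gives $\lambda_i^*=h_iy_i^*+(WP^*)_{ii}$, while $\lambda_i=h_iy_i+(WP)_{ii}+\varrho$. Thus $\lambda_i^*=\lambda_i+o(1)$, and all three statements pass to $\hP^*$.
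\end{proof}

In the rest of this section, we work on the event of Theorem~\ref{thm-local}, intersected with the events of Section~\ref{sec-global}.

\subsection{Local distributions}

We use hyperplane rounding \cite{GW} on each small set, as in \cite{CMM}.

\begin{proposition}\label{prop-SA}
If $C$ is large enough and $k\le n^{2/5}/(\log n)^C$, then $Y^*$ is feasible for $({\rm SA}_k)$, with local distributions of full support.
\end{proposition}
\begin{proof}
Put $s:=\frac14\min_i\Sigma_{ii}^*\ge1/L$, so that $|y_i^*|+s<1$ for all $i$. Define a symmetric matrix $\rho$ by $\rho_{ii}:=1$ and $\rho_{ij}:=\sin\big(\pi\Sigma_{ij}^*/(2s^2)\big)$. By Theorem~\ref{thm-local}(ii), the arguments of the sine are $O(Ln^{-1/5})$. Using $|\sin t-t|\le|t|^3$ and Theorem~\ref{thm-local}(iii), we get
\[
\rho_{KK}\succeq\big(1-L(k/n^{2/5})^{1/3}-Lkn^{-3/5}\big)I\succ0\qquad\text{for all }|K|\le k.
\]
For such $K$, draw $z\sim N(0,\rho_{KK})$. Given $z$, draw independent signs $\sigma_i$, $i\in K$, with means $y_i^*+s\sign(z_i)$. These distributions have full support and are consistent under taking marginals. They satisfy $\E\sigma_i=y_i^*$ and, for $i\ne j$,
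\[
\E\sigma_i\sigma_j=y_i^*y_j^*+\frac{2s^2}\pi\arcsin\rho_{ij}=P_{ij}^*.
\]
Hence the laws of $(e+\sigma)/2$ represent $Y^*$.
\end{proof}

\subsection{Rank}

\begin{proposition}\label{prop-rank}
$\rank Y^*\le Ln^{2/5}$.
\end{proposition}
\begin{proof}
Put $S^*:=\Lambda^*-W\succeq0$ and $d_i:=\lambda_i^*-\bar\lambda_i$. Then $|d_i|\le L$ and $\mu_i+d_i=\lambda_i^*-\chi\ge c$. Every feasible point of \eqref{P} satisfies $0\le\ip{S^*}\Sigma\le\ip{\hS^*}{\hP}=f^*-f(\hP)$. Therefore $S^*\Sigma^*=0$ and $\ip{S^*}{\bar M}\le Ln^{3/5}$, with $\bar M$ from Lemma~\ref{lem-edge}.

Both $S^*$ and $\bar S+\eta I$ are positive semidefinite, have norm at most $L$, and have inner product at most $Ln^{3/5}$ with $\bar M$. So their products with $\bar M^{1/2}$ have Frobenius norm at most $Ln^{3/10}$. Their difference is $\Diag(d)-\eta I$, and hence
\begin{equation}\label{dbound}
\Big|\sum_id_i\gamma_i^2\Big|\le Ln^{3/5},\qquad\sum_id_i^2\gamma_i^2\le Ln^{3/5}.
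\end{equation}

Suppose that $r:=\rank\Sigma^*\ge n^{2/5}$. Let $M$ be $n/r$ times the projector onto the range of $\Sigma^*$, and put $\epsilon_i:=\sqrt{M_{ii}}-\gamma_i$. By Lemma~\ref{lem-growth}(iii) and \eqref{dbound},
\[
0=\ip{S^*}M=\ip{\bar S}M+\sum_id_i(\gamma_i+\epsilon_i)^2\ge c\|\epsilon\|^2-Ln^{3/10}\|\epsilon\|-Ln^{3/5}.
\]
Thus $\|\epsilon\|\le Ln^{3/10}$, and the same identity then gives $\ip{\bar S}M\le Ln^{3/5}$.

Define $t$ by $Cnt^{3/2}=r/2$, with $C\ge1$ as in Lemma~\ref{lem-edge}(i). If $t\ge\eta$, then at most $r/2$ eigenvalues of $\bar S$ are below $t$, and none is below $-t/2$. By Ky Fan's principle, $\ip{\bar S}M\ge nt/4$. In either case $t\le Ln^{-2/5}$, and so $r\le Ln^{2/5}$.
\end{proof}

\subsection{Violated inequalities}

The converse part of Theorem~\ref{thm-main} uses only genericity.

\begin{proposition}\label{prop-cut}
For Lebesgue-almost every $Q$, an optimal solution of \eqref{Shor} whose rank $r$ satisfies $2\le r\le n$ is infeasible for $({\rm ES}_r)$.
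\end{proposition}
\begin{proof}
Let $A$ be the symmetric matrix of order $n+1$ with zero diagonal, $A_{0i}=h_i$ and $A_{ij}=W_{ij}$ for $i\ne j$. The map $Q\mapsto A$ is a linear bijection onto such matrices, and \eqref{P} maximizes $\ip A{\hP}$ over correlation matrices. We may assume that no column of $A$ is zero.

Let $\hP$ be optimal with rank $r$, Gram vectors $v_i$ and dual slack $\hS$. Choose an index set $J\ni0$ such that $(v_i)_{i\in J}$ is a basis of the span of the Gram vectors, and choose $j\notin J$. Let $w\in\R^n$ be column $j$ of $A$ without its $j$-th entry, and use a prime for deleting row and column $j$. Then $\lambda:=\hS_{jj}>0$. Complementarity gives $\lambda v_j=\sum_{i\ne j}w_iv_i$, so $\lambda^2=w^\top\hP'w$. The Schur complement $\hS'-ww^\top/\lambda$ is positive semidefinite and annihilates $\hP'$. Hence $\hP'$ is an optimal correlation matrix for the cost $A'':=A'+\off(ww^\top)/\lambda$.

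Suppose that the constraint of $({\rm ES}_r)$ holds for $K:=(J\setminus\{0\})\cup\{j\}$. Then the principal submatrix of $\hP$ on $J\cup\{j\}$ has a sign vector $\sigma$ in its range. This gives $\sigma_j=w^\top z/\lambda$, where $z:=\hP'_{\cdot J}(\hP'_{JJ})^{-1}\sigma_J$. Therefore
\begin{equation}\label{quadric}
w^\top(\hP'-zz^\top)w=0.
\end{equation}
The matrix $\hP'-zz^\top$ is nonzero, because $\hP'$ has rank $r\ge2$.

We now count dimensions. The pairs consisting of a zero-diagonal cost $A''$ and an optimal correlation matrix $\hP'$ form a semialgebraic set. The map $(A'',\hP')\mapsto A''+\off(\hP')$ is injective on this set, since $\hP'$ is the Euclidean projection of the image onto the set of correlation matrices. So the set has dimension at most $\binom n2$. For fixed $(J,j,\sigma)$, the triples $(A'',\hP',w)$ with $\hP'_{JJ}\succ0$ that satisfy \eqref{quadric} thus have dimension at most $\binom n2+n-1$. The matrix $A$ is a semialgebraic function of the triple and ranges over a space of dimension $\binom n2+n$. Hence the exceptional costs lie in a finite union of null sets.
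\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Uniqueness follows from Lemma~\ref{lem-iso}, and (i) follows from Proposition~\ref{prop-SA}. Proposition~\ref{prop-rank} gives the upper bound in (ii), and $r^*\ge2$ because $\Sigma^*\ne0$. By Proposition~\ref{prop-cut}, $Y^*$ is infeasible for $({\rm ES}_k)$ and $({\rm SA}_k)$ whenever $k\ge r^*$. With (i), this gives $r^*>k_n$. The feasible sets of these relaxations are compact subsets of $\mathcal F$ that exclude its unique optimal point, which proves (iii).
\end{proof}

\subsection{Consequences for the low-rank ALM}

RNNAL starts from the zero multiplier. For \eqref{DNN}, its first subproblem is
\begin{equation}\label{ALM}
\min\Big\{\ip QX+\frac\sigma2\|\max(-Y,0)\|_F^2:\ Y\in\mathcal F\Big\},
\end{equation}
where the maximum is taken entrywise. It is solved by substituting $x=Re_1$ and $X=RR^\top$, with $R$ in $\mathcal M_r:=\{R\in\R^{n\times r}:\diag(RR^\top)=Re_1\}$.

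\begin{corollary}\label{cor-alm}
On the event of Theorem~\ref{thm-main}, $Y^*$ is the unique solution of \eqref{ALM} for every $\sigma>0$, and the updated multiplier is zero. The minimum of the factorized subproblem over $\mathcal M_r$ equals the DNN bound if and only if $r\ge r^*$.
\end{corollary}
\begin{proof}
The penalty is nonnegative and vanishes at $Y^*$, which uniquely minimizes the first term. The updated multiplier is $\sigma\max(-Y^*,0)=0$. The compact set $\mathcal M_r$ parametrizes exactly the points of $\mathcal F$ with rank at most $r$.
\end{proof}

\section{Conclusion}\label{sec-con}

For large unconstrained 0-1 quadratic programs with Gaussian costs, the DNN relaxation has the same solution as the Shor relaxation with high probability. Up to logarithmic factors, $n^{2/5}$ is both the rank of this solution and the number of variables that a valid inequality must involve to cut it off.

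We have not estimated the dimension at which this behavior begins, so the theorem makes no claim about current benchmark sizes. It also does not apply to higher levels of the sum-of-squares hierarchy, whose constraints are not local. Extensions to discrete entries and to problems with linear constraints remain open.

\appendix
\section{Appendix: proof of Lemma~\ref{lem-scalar}}\label{app}

\paragraph{Existence.} For $(a,q,\ell,\beta)\in[1,4]\times(0,1]\times[0,1]^2$, define $\phi(t)\in(-1,1)$ as the unique solution of
\[
(\beta+\sqrt q/s)\,\phi=\sqrt a\,t+\ell,\qquad s:=\sqrt{1-\phi^2}.
\]
Put $\mu:=\sqrt q/s$ and $d:=\ell/\sqrt a$. Then $\phi$ is an odd increasing function of $t+d$, so
\begin{equation}\label{app1}
0\le\E\phi\le\mathbb P(|g|\le d)\le0.8d.
\end{equation}
Since $\beta\ge0$, we also have
\begin{equation}\label{app2}
\mu^2=q+\mu^2\phi^2\le q+a(t+d)^2.
\end{equation}
Hence $\E s^2\ge\frac12\mathbb P(a(g+d)^2\le q)\ge c_1\sqrt q$ for an absolute constant $c_1\in(0,1)$. It follows that the continuous map
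\[
(a,q,\ell,\beta)\longmapsto\Big(\E(1+\phi)^2,\ \E s^2,\ \frac{\E[g\phi]}{\sqrt a},\ \max\Big\{\frac{\E s}{\sqrt{\E s^2}}-\ell,\,0\Big\}\Big)
\]
sends $[1,4]\times[c_1^2,1]\times[0,1]^2$ into itself. By Brouwer's theorem it has a fixed point.

At this point put $\gamma:=s/\sqrt q$ and $\chi:=\E\gamma\le1$, so that \eqref{scalar2} holds. Differentiation gives
\[
\phi'=\frac{\sqrt a}{\beta+\sqrt q/s^3}\le\sqrt a\,\gamma s^2.
\]
Thus $\phi,\gamma,\mu$ are Lipschitz, $\E(\phi')^2<a$, and $\ell=\E\phi'/\sqrt a<\chi$. Therefore $\beta=\chi-\ell$, which gives \eqref{scalar1}.

\paragraph{The inequality $\E[g^2\gamma]<\chi$.} We have $ad=\E[g\phi]\le\min\{0.8,\sqrt{\E\phi^2}\}$ and $a\ge1+\E\phi^2$. Hence $d\le\frac12$. The function $\gamma$ decreases to zero in $|t+d|$, so it is a positive mixture of the indicators of the sets $\{|t+d|\le u\}$, $u>0$. For each of them,
\[
\E\big[(g^2-1)\mathbf 1_{|g+d|\le u}\big]=-\sqrt{2/\pi}\,\exp\big(-(u^2+d^2)/2\big)\,\big(u\cosh(ud)-d\sinh(ud)\big)<0.
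\]

\paragraph{The inequality $\chi>1-q/2$.} Let $\omega:=\exp(-(g+d)^2/2)$. H\"older's inequality gives $(\E\omega)^3\le\chi^2\,\E[\omega^3\mu^2]$. Using \eqref{app2} and evaluating the Gaussian integrals, we obtain
\begin{equation}\label{app3}
\chi^2\ge\frac{2^{-1/2}\exp(-3d^2/8)}{q+a/4+ad^2/16}.
\end{equation}
Here $ad^2/16\le d/20$. By the AM--GM inequality, $(1-q/2)^2(q+u)\le(2+u)^3/27$ for $u\ge0$.

Suppose that $a\le9/4$. The numerator in \eqref{app3} exceeds $0.643$, and the denominator is at most $q+0.5875$. The claim follows because $2.5875^3/27<0.642$.

Suppose that $a>9/4$. Then $d\le16/45$, so the numerator exceeds $0.674$. By \eqref{app1}, $a=2-q+2\E\phi\le2-q+1.6d$. So the denominator is at most $\frac34q+\frac12+0.45d\le\frac34(q+0.88)$. The claim follows because $\frac34\cdot2.88^3/27<0.664$. \qed

\end{document}
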